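\documentclass{article}
\usepackage{amssymb,amsmath}

\title{An elementary proof of the quantile characterizations of the normal and gamma exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $\alpha\in(0,1)$, $b\in\mathbb{R}$ and $a>0$. Piccioni, Ko\l odziejek and Letac proved that a natural exponential family $(P_t)_{t\in\mathbb{R}}$ is Gaussian if $b+t$ is an $\alpha$-quantile of $P_t$ for every real $t$. They also proved that a natural exponential family $(Q_{-t})_{t>0}$ on $[0,\infty)$ consists of gamma laws if $a/t$ is an $\alpha$-quantile of $Q_{-t}$ for every $t>0$. Their proofs rest on Deny's theorem on convolution equations. We obtain both results, with no additional hypothesis, from one short argument which uses neither that theorem nor Fourier analysis. The quantile condition is integrated once and differentiated once, and the two resulting identities are compared near the infimum of a solution.

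\vspace{2mm}\noindent
\textsc{Keywords:} Natural exponential families, quantiles, normal law, gamma law, log-concavity, convolution equations.

\vspace{2mm}\noindent
\textsc{MSC2010 classification:} 62E10, 60E05, 45E10.
\end{abstract}

\section{Introduction}

Consider a probability $P_0$ on $\mathbb{R}$ with $M(t)=\int e^{tx}P_0(dx)<\infty$ for every real $t$, and its natural exponential family
\begin{equation}\label{NEP}
P_t(dx)=\frac{e^{tx}}{M(t)}P_0(dx),\qquad t\in\mathbb{R}.
\end{equation}
A level $\alpha\in(0,1)$ is fixed throughout, and $\Phi$ denotes the distribution function of $N(0,1)$. When $P_0=N(m,1)$ we have $P_t=N(m+t,1)$, so that the $\alpha$-quantile of $P_t$ is $t$ plus a constant. Can one quantile move in this way in any other family?

Letac, Mattner and Piccioni (2018) showed that only $P_0=N(0,1)$ makes $t$ a median of $P_t$ for all $t$. The general answer, due to Piccioni, Ko\l odziejek and Letac (2020), is the first of the two theorems for which this note gives a simpler proof.

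\vspace{4mm}\noindent\textbf{Theorem 1} (Piccioni \textit{et al.} (2020)).
Assume that, for some $b\in\mathbb{R}$, the family \eqref{NEP} satisfies
\begin{equation}\label{loc}
P_t((-\infty,b+t))\leq\alpha\leq P_t((-\infty,b+t])\qquad\text{for all }t\in\mathbb{R}.
\end{equation}
Put $m^*=b-\Phi^{-1}(\alpha)$. Then $P_t=N(m^*+t,1)$ for all $t$, and in particular $P_0=N(m^*,1)$.

\vspace{4mm}
The second theorem concerns scale. Consider a non-zero Radon measure $Q$ on $[0,\infty)$ with $L(t)=\int e^{-ty}Q(dy)<\infty$ for every $t>0$, and set
\begin{equation}\label{NEQ}
Q_{-t}(dy)=\frac{e^{-ty}}{L(t)}Q(dy),\qquad t>0.
\end{equation}
When $Q(dy)=y^{p-1}dy$ with $p>0$, this is the gamma law $\mathrm{Ga}(p,t)$ with shape $p$ and rate $t$, whose quantiles are proportional to $1/t$. Write $E_p$ for the distribution function of $\mathrm{Ga}(p,1)$.

\vspace{4mm}\noindent\textbf{Theorem 2} (Piccioni \textit{et al.} (2020)).
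Assume that, for some $a>0$, the family \eqref{NEQ} satisfies
\begin{equation}\label{scale}
Q_{-t}([0,a/t))\leq\alpha\leq Q_{-t}([0,a/t])\qquad\text{for all }t>0.
\end{equation}
Let $p^*$ be the only $p>0$ with $E_p(a)=\alpha$. Then $Q(dy)$ is a multiple of $y^{p^*-1}dy$, and $Q_{-t}=\mathrm{Ga}(p^*,t)$. The same conclusion holds if the origin is removed from both intervals in \eqref{scale}.

\vspace{4mm}
Both forms of the hypothesis occur in the arXiv version of their paper, so we cover both. (The rate is printed there as $t/a$; it should read $t$.) To see that $p^*$ is well defined, write
$$
\frac{E_p(a)}{1-E_p(a)}=\frac{\int_0^1y^{p-1}e^{-ay}dy}{\int_1^{\infty}y^{p-1}e^{-ay}dy}.
$$
As $p$ runs over $(0,\infty)$, the numerator decreases strictly and continuously from $\infty$ to $0$, while the denominator increases continuously from a finite positive value.

\medskip
Piccioni \textit{et al.} (2020) prove the two theorems separately, extending the method of Letac \textit{et al.} (2018). In each case they establish absolute continuity and differentiate the quantile relation to reach an equation $f=H*f$, in additive or multiplicative form. They then compute a transform of the kernel, list the non-negative solutions by the theorem of Deny (1960), and discard an extraneous one.

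Another route is known for the median. Barnes, Dytso, Liu and Poor (2024), studying linear conditional medians under Gaussian noise, arrive at the convolution equation behind the case $\alpha=1/2$ of Theorem 1. They integrate it to show that the unknown measure is a tempered distribution. They conclude with the Fourier transform, using the fact that Dawson's function has no real zero other than $0$, and the structure of distributions supported at a point.

The proof given here rests on the observation that the integrated and the differentiated equations, taken together, force the result through one elementary inequality, \eqref{key} below. No transform is computed, absolute continuity is not needed in advance, and no extraneous solution appears. The argument relies on log-concavity rather than on explicit formulas, so it treats location and scale at once, in the following form. We write $(g*\mu)(s)=\int g(s-x)\mu(dx)$.

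\vspace{4mm}\noindent\textbf{Proposition 1}.
Let $V$ be a strictly convex $C^1$ function on $\mathbb{R}$ such that $g=e^{-V}$ is integrable and $\int_0^{\infty}g=\alpha\int_{-\infty}^{\infty}g$. Let $\mu$ be a positive Borel measure on $\mathbb{R}$ such that $g*\mu$ is finite and continuous. If
\begin{equation}\label{quant}
\int_{(-\infty,s)}g(s-x)\mu(dx)\leq\alpha\,(g*\mu)(s)\leq\int_{(-\infty,s]}g(s-x)\mu(dx)
\end{equation}
for all $s\in\mathbb{R}$, then $\mu$ is a multiple of Lebesgue measure.

\vspace{4mm}
The proof has three steps. The first, with the boundedness that it yields, adapts Lemma 10 of Barnes \textit{et al.} (2024, arXiv numbering). The second recovers, by an integration by parts, the equation $f=H*f$ of Letac \textit{et al.} (2018) and Piccioni \textit{et al.} (2020); the device of adding a multiple of the undifferentiated relation to make the kernel positive is theirs. The third replaces both Deny's theorem and the Fourier argument. It is inspired by the proof of the renewal theorem by Erd\H{o}s, Feller and Pollard (1949), where a summed form of the equation is evaluated at points where the solution is nearly extremal.

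\section{Proofs}

\noindent\textbf{Proof of Proposition 1}.

Multiplying $g$ by a constant, we assume $V(0)=0$. Since $g$ is integrable and monotone near $\pm\infty$, it vanishes at infinity and $g'=-V'g$ is integrable. Since $g$ is positive and continuous, $\mu$ is finite on compact sets and has at most countably many atoms. Define
$$
k(u)=(\alpha-1_{\{u\geq0\}})\,g(u).
$$
Then $\int k=0$, and \eqref{quant} gives $(k*\mu)(s)=0$ whenever $s$ is not an atom of $\mu$.

\medskip
\textit{Step 1: integration.} Consider the continuous function
$$
K(u)=\int_{-\infty}^{u}k(v)dv=
\begin{cases}
\alpha\int_{-\infty}^{0}g(u+v)dv, & u\leq0,\\[1mm]
(1-\alpha)\int_{0}^{\infty}g(u+v)dv, & u\geq0.
\end{cases}
$$
As $V$ is convex and $V(0)=0$, we have $g(u+v)\leq g(u)g(v)$ for $uv\geq0$. Hence $0<K\leq K(0)g$, so $K$ is integrable, it vanishes at infinity, and $K*\mu$ is finite. Since $|k|*\mu\leq g*\mu$ is locally bounded, Fubini's theorem gives
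$$
(K*\mu)(s)-(K*\mu)(0)=\int_0^s(k*\mu)(r)dr=0.
$$
Thus $K*\mu$ is constant.

Now fix a $C^1$ function $\psi$ with compact support. Both $|\psi|$ and $|\psi'|$ are at most a multiple of $K$. So the $C^1$ function $F=\psi*\mu$ and its derivative $\psi'*\mu$ are bounded. By Fubini's theorem again, $K*F=\psi*(K*\mu)$ is constant. Therefore $f=F-\inf F$ is bounded, has a bounded continuous derivative, and satisfies
\begin{equation}\label{int}
\inf f=0,\qquad K*f=c
\end{equation}
for some constant $c\geq0$.

\medskip
\textit{Step 2: differentiation.} Differentiating $K*f=c$ and integrating by parts, we get $0=K*f'=k*f$. We do this once more. The function $k$ has a jump equal to $-1$ at the origin and satisfies $k'=-V'k$ elsewhere, so integration by parts on each half-line gives
$$
0=k*f'=-f-(V'k)*f.
$$
Adding $V'(0)\,k*f=0$, we obtain
\begin{equation}\label{diff}
f=H*f,\qquad\text{where } H(u)=(V'(0)-V'(u))\,k(u).
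\end{equation}
Both factors of $H(u)$ are positive for $u<0$ and negative for $u>0$. Hence $H(u)>0$ for all $u\neq0$.

\medskip
\textit{Step 3: comparison.} For every $n\geq1$ we have $K\leq nH+(K-nH)^+$. Convolving with $f\geq0$ and using \eqref{int} and \eqref{diff}, we find
\begin{equation}\label{key}
c\leq nf(s)+(\sup f)\int_{-\infty}^{\infty}(K(u)-nH(u))^+du,\qquad s\in\mathbb{R}.
\end{equation}
Taking the infimum over $s$ removes the term $nf(s)$. The integrand is at most $K(u)$ and tends to $0$ for $u\neq0$ as $n\to\infty$, so $c=0$ by dominated convergence. Since $K>0$ and $f$ is continuous and non-negative, $K*f=0$ forces $f=0$.

Thus $\psi*\mu$ is constant for every compactly supported $C^1$ function $\psi$. This says that the Radon measure $\mu$ is translation invariant, so it is a multiple of Lebesgue measure. $\square$

\vspace{4mm}\noindent\textbf{Proof of Theorem 1}.

With $z=\Phi^{-1}(\alpha)=b-m^*$, take
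$$
g(u)=e^{-(u-z)^2/2},\qquad \mu(dx)=e^{(x-m^*)^2/2}P_0(dx).
$$
The function $-\log g$ is smooth and strictly convex, and $\int_0^\infty g\big/\int_{-\infty}^{\infty}g=\Phi(z)=\alpha$. For $s=b+t$,
$$
g(s-x)\mu(dx)=e^{-m^*t-t^2/2}M(t)\,P_t(dx).
$$
So $g*\mu$ is finite and continuous, because $M$ is, and \eqref{quant} is exactly \eqref{loc}. By Proposition 1, $P_0(dx)$ is proportional to $e^{-(x-m^*)^2/2}dx$. Hence $P_0=N(m^*,1)$ and $P_t=N(m^*+t,1)$. $\square$

\vspace{4mm}\noindent\textbf{Proof of Theorem 2}.

As $t\to\infty$ we have $L(t)\to Q(\{0\})$. If $Q(\{0\})$ were positive, $Q_{-t}(\{0\})$ would therefore tend to $1$. This contradicts the first inequality in \eqref{scale}, or the second one when the origin is removed from the intervals. So $Q(\{0\})=0$ under either form of the hypothesis, and the two forms coincide.

Write $p=p^*$. Let $\mu$ be the image of $y^{-p}Q(dy)$ under $y\mapsto x=\log y$, and take
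$$
g(u)=\exp(-pu-ae^{-u}).
$$
Again $-\log g$ is smooth and strictly convex. The substitution $w=ae^{-u}$ shows that $g$ is integrable and that $\int_0^\infty g\big/\int_{-\infty}^{\infty}g=E_p(a)=\alpha$. For $s=\log(a/t)$,
$$
g(s-\log y)\,y^{-p}Q(dy)=(t/a)^pL(t)\,Q_{-t}(dy).
$$
So $g*\mu$ is finite and continuous, because $L$ is, and \eqref{quant} is exactly \eqref{scale}. By Proposition 1, $y^{-p}Q(dy)$ is proportional to $dy/y$. Hence $Q(dy)$ is a multiple of $y^{p-1}dy$ and $Q_{-t}=\mathrm{Ga}(p,t)$. $\square$

\section{References}

\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2024), $L^1$ estimation: on the optimality of linear estimators, \textit{IEEE Trans. Inform. Theory} \textbf{70}, pp. 8026--8039. arXiv:2309.09129.

\vspace{4mm}\noindent\textsc{Deny, J.} (1960), Sur l'\'equation de convolution $\mu=\mu*\sigma$, \textit{S\'eminaire Brelot-Choquet-Deny (Th\'eorie du Potentiel)} \textbf{4}, 1959--60, Expos\'e 5.

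\vspace{4mm}\noindent\textsc{Erd\H{o}s, P., Feller, W., Pollard, H.} (1949), A property of power series with positive coefficients, \textit{Bull. Amer. Math. Soc.} \textbf{55}, pp. 201--204.

\vspace{4mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38--41. arXiv:1708.03789.

\vspace{4mm}\noindent\textsc{Piccioni, M., Ko\l odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244--251. arXiv:1810.11917.

\end{document}
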